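# On the Value of Choosing Seeds in Percolation Graph Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching (PGM) grows a map between two correlated graphs from a set of seeds, adding each pair that has $r$ mapped neighboring pairs. Yartseva and Grossglauser found the critical number $a_c$ of random seeds in the $G(n,p;s)$ model, and raised the question of how to choose good seeds.

We answer it for a user who sees the first graph, but does not know in advance which of its edges appear in the second. We take $p=n^{-\alpha+o(1)}$ with $1/r<\alpha<1$ and study the propagation of correct pairs. For $\alpha>1/2+1/r$ this coincides, with high probability, with PGM itself.

For every fixed $s<1$, the answer involves the iterated logarithm. If seeds are chosen one at a time, with feedback on the edges among mapped nodes, the optimal number is $\Theta(a_c\,s^{-r\log^*n}/\log n)$. If they are chosen all at once, it is $a_c\exp(\Theta(r^{h}))/\log n$, where $h=\log^*n-\log^*\log^*n$. The upper bounds come from polynomial-time rules, and the lower bounds allow unlimited computation. Finally, if $s=n^{-o(1)}$ and $s^r\log n\to0$, neither kind of rule improves on $a_c$, even by a constant factor.

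**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; G.2.2 [Graph Theory]

## 1. INTRODUCTION

Two networks over the same population can often be aligned from their structure and a few known identities [12]. These identities, the seeds, must be obtained by other means, and they are usually the expensive part of the task. An analyst who holds a labeled network would therefore like to study it first, and then pay only for the most useful seeds.

Yartseva and Grossglauser [17] showed that, for seeds chosen independently of the graphs, PGM has a phase transition at an explicit size $a_c$. They left the choice of seeds open. One bound follows from later work of Feige, Krivelevich and Reichman [7]: at polynomial degrees, the smallest percolating seed set has size $\Theta(a_c/\log n)$. Their construction, however, needs to know which edges the two graphs share. The analyst knows only that each edge of the labeled graph is shared with probability $s$.

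Our first contribution is to determine the cost of this uncertainty. For fixed $s<1$ and $p=n^{-\alpha+o(1)}$ with $1/r<\alpha<1$, the number of seeds needed for the correct pairs to percolate is as follows.

| Information used to choose seeds | Seeds needed |
|---|---|
| None [9, 17] | $(1+o(1))\,a_c$ |
| First graph only (Theorem 3) | $a_c\exp(\Theta(r^{\log^*n-\log^*\log^*n}))/\log n$ |
| Also the edges among mapped nodes (Theorem 2) | $\Theta(a_c\,s^{-r\log^*n}/\log n)$ |
| Also all edges at mapped nodes (Theorem 2) | $\Theta(a_c\,s^{-\log^*n}/\log n)$ |
| All common edges [7] | $\Theta(a_c/\log n)$ |

Each row exceeds the next by an unbounded factor. Thus any constant amount of noise changes the order of the optimum, and no constant multiple of the seed budget can replace feedback.

Our second contribution is to identify when choice stops helping. For $s=n^{-o(1)}$, a rule that sees only the first graph beats $a_c$ by any constant factor if $s^r\log n\to\infty$. If $s^r\log n\to0$, then $a_c$ is optimal, leading constant included, even with feedback on the edges among mapped nodes.

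Section 2 reviews earlier work. Section 3 defines selection rules and gives our constructions. Section 4 sets up the model and the exploration behind the lower bounds. Section 5 states and proves the theorems, and Section 6 concludes.

## 2. RELATED WORK

In the $G(n,p;s)$ model [13], the graphs $G_1$ and $G_2$ each keep every edge of a graph $G\sim G(n,p)$ independently with probability $s$. Their intersection is a $G(n,q)$ graph with $q=ps^2$. The analysis in [17] shows, for $r\ge4$ and $p$ polynomially below $n^{-3/r}$, that PGM from random seeds reduces to $r$-neighbor bootstrap percolation on this intersection. Put

$$t_c=\Big(\frac{(r-1)!}{nq^r}\Big)^{1/(r-1)},\qquad a_c=\Big(1-\frac1r\Big)t_c .$$

**THEOREM 1 (Janson, Łuczak, Turova and Vallier [9]).** *Fix $r\ge2$ and $\varepsilon>0$, and let $n^{-1}\ll q\ll n^{-1/r}$. Start bootstrap percolation on $G(n,q)$ from $a_0$ nodes chosen independently of the graph. With high probability (w.h.p.), the final set has $n-o(n)$ nodes if $a_0\ge(1+\varepsilon)a_c$, and $O(a_c)$ nodes if $a_0\le(1-\varepsilon)a_c$.*

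The closest work to ours concerns seeds chosen with full knowledge of the graph, which is the case $s=1$. The order of the optimum was found in [7], and Angel and Kolesnik [1] improved the constant in the lower bound. We borrow the doubling phases of our sequential rule from [7]. Combining a large-deviation estimate with a union bound over seed sets is the method of [1, 4]. That method alone cannot prove our lower bounds, because smaller percolating sets do exist. We must show that a rule cannot locate them.

For this we rerun parts of the process with resampled edges, in the spirit of the ghost samples of [16]. The iterated exponentials that appear are familiar from the enumeration of trees of bounded height [15].

In scale-free graphs, seeds can profitably be selected by degree [3]. The value of feedback has been studied for influence maximization [2, 14]; in the independent cascade model with myopic feedback, it is at most a constant factor in the expected spread [14].

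Other matching algorithms work with fewer seeds than PGM [10, 11], or with none [6]. Our bounds concern the propagation rule of [17].

## 3. SEED SELECTION RULES

Both graphs have node set $V$, and the true map is the identity. An edge of $G_1$ is *open* if it also belongs to $G_2$. The *closure* $\langle S\rangle$ is obtained from $S$ by repeatedly adding a node with at least $r$ open edges into the current set.

Rules know $n,p,s$ and may be randomized. A *batch rule* chooses $S$ from $G_1$ alone. A *sequential rule* sees $G_1$ and chooses seeds $v_1,v_2,\dots$ in turn. After choosing $v_i$, it is shown $\langle v_1,\dots,v_i\rangle$ and one of the following:

- **Inner feedback:** the edges of $G_2$ with both ends in this set.
- **Boundary feedback:** the edges of $G_2$ with at least one end in this set, with the true labels of both ends.

Boundary feedback determines every mark that an error-free run of PGM has distributed. Some restriction on access to $G_2$ is needed, because unlimited computation on both graphs recovers the whole map without seeds [5].

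Logarithms are natural. Let $\tau_0=1$, $\tau_{m+1}=e^{\tau_m}$ and $\log^*x=\min\{m:\tau_m\ge x\}$. Write $\ell=\log^*n$ and $h=\ell-\log^*\ell$. Then

$$\tau_{\ell-3}<\log\log n,\qquad \log n\le\tau_{\ell-1},\qquad \ell\le\tau_{\ell-h}<e^{\ell},\qquad e^{O(r^\ell)}=(\log n)^{o(1)}. \tag{1}$$

Our rules seed the roots of suitable trees. A *shape* of height $j$ consists of:

- integers $1=m_0,m_1,\dots,m_j$, with each $b_d=m_d/m_{d-1}$ an integer;
- disjoint *blocks* $B_0,\dots,B_j\subset V$;
- sets $Y_1,\dots,Y_j$ outside the blocks.

A tree in $G_1$ has this shape if its root lies in $B_0$, each node at level $d-1$ has $b_d$ children in $B_d$, and each node at level $d\ge1$ has exactly $r-1$ neighbors in $Y_d$. These neighbors are the node's *helpers*. Its helpers and its predecessor in the tree are its $r$ *supports*, and the edges to them are its *planned edges*.

Every rule below reserves a set $V_0$ of $\lfloor n/2\rfloor$ nodes, which it never uses. Each phase takes its blocks from nodes not used before.

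**The sequential rule.** Let $\sigma=s^r$ under inner feedback and $\sigma=s$ under boundary feedback. Define powers of two by $u_0=1$, $u_1=64$ and $u_{x+1}=2^{\sqrt{u_x}}$ for $x\ge1$.

Let $I=\lceil\log_2\log n\rceil$. The rule builds sets $A_I,\dots,A_0$ inside the closure, with $|A_i|=\lceil3a_c2^{-i}\rceil$. The set $A_I$ is fixed in advance and seeded. For $i=I,\dots,1$, phase $i$ proceeds as follows.

1. Let $m$ be the largest power of two not exceeding $c_1(\log n)/i$, where $c_1$ is a small constant. Let $j$ be least with $u_j\ge m$.
2. Use the shape with $m_d=m/u_{j-d}$ and $Y_d=A_i$ for $1\le d\le j$, and with blocks of size $|B_d|=\lfloor n/(100\,i^2(j-d+1)^2)\rfloor$. Under boundary feedback, count only open edges when defining helpers.
3. Find $K_i=\lceil2|A_{i-1}|/(\sigma^\ell m)\rceil$ disjoint trees of this shape, and seed their roots.
4. Call a tree node *reached* if it is a root, or if its predecessor is reached and its planned edges are open. Choose $A_{i-1}$ among the reached leaves.

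Reached nodes lie in the closure, so the feedback identifies them. The rule ignores all other feedback, apart from that used in step 2.

### 3.1 Batch Variant

Without feedback, the helpers are themselves uncertain, and we use shorter trees. Let $j=h-1$, and let $m$ be the largest power of two not exceeding $\log n$. For $0\le d\le j$, let $y_d$ be the least power of two that is at least $\ell^2\tau_{\ell-1-d}$. Put

$$m_d=\max(1,m/y_d),\qquad K=\lceil6a_c\,s^{-r^h}/m_j\rceil .$$

Let $L_0$ be a fixed set of $K$ nodes. For $g=1,\dots,j$, find $K$ disjoint trees of height $g$, using $m_0,\dots,m_g$, the sets $Y_d=L_{d-1}$, and blocks of size $\lfloor n/(10\ell^2)\rfloor$. Let $L_g$ be the set of their leaves. The seeds are $L_0$ and all the roots.

## 4. MODEL

Throughout, $r\ge2$ and $\alpha\in(1/r,1)$ are fixed, $p=n^{-\alpha+o(1)}$, and $s=n^{-o(1)}$. Put $p_1=ps$ and $\delta=(1-\alpha)/(r-1)$. Then

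$$\log a_c=\Theta(\log n),\qquad a_cp_1=n^{-\delta+o(1)},\qquad np_1^ra_c^{r-1}=\Theta(s^{-r}). \tag{2}$$

Give each pair of nodes an independent Bernoulli($s$) *coin*, and let an edge of $G_1\sim G(n,p_1)$ be open when its coin is 1. The coins are independent of $G_1$, of $G_2\setminus G_1$, and of the rule's randomness. When computing probabilities for coins, we condition on these three objects.

**LEMMA 1.** *If PGM makes no error, it maps exactly the nodes of $\langle S\rangle$. If $\alpha>1/2+1/r$, then w.h.p. it makes no error for any sequence of correct seeds.*

PROOF. The pair $(u,u)$ marks $(i,i)$ exactly when $ui$ is open, and correct pairs never conflict. This gives the first claim. A first error $(i,j)$ requires $i$ and $j$ to have $r$ common neighbors in $G$. The expected number of such configurations is at most $n^{r+2}p^{2r}\to0$. ∎

The next lemma says when the required trees can be found. Put $\mu_d=|B_d|\,|Y_d|^{r-1}p_1^r$, write $\log^+x=\max(0,\log x)$, and define the *cost* of a shape as

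$$\sum_{d=1}^j m_d\big(1+\log^+(b_d/\mu_d)\big).$$

**LEMMA 2.** *There is $c_0=c_0(r,\alpha)>0$ with the following property. Take a shape of cost at most $c_0\log n$, with $j\le\ell$, $m_j\le\log n$, $|B_d|\ge n/\log n$ and $a_c/\log n\le|Y_d|\le a_c\log n$. Suppose no pair meeting its blocks has been examined.*

*For any $K\le a_c$, a polynomial-time search finds $K$ disjoint trees of this shape with probability $1-n^{-\omega(1)}$. It examines only pairs between consecutive blocks and between $B_d$ and $Y_d$. Given the trees, the helper sets are independent uniform $(r-1)$-subsets of the respective $Y_d$. The same holds for helpers defined by open edges, with $\mu_d$ multiplied by $s^{r-1}$.*

The proof is in the appendix.

### 4.1 Properties of the Exploration Process

An *exploration* keeps a growing set $X$ of *discovered* nodes, and halts if $|X|$ reaches a cap $T$. It has two operations.

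- It may add a seed to $X$. A node added in this way has no parents.
- It may *query* $(P,w)$, where $P$ is an $r$-subset of $X$ and $w\notin X$. It learns only whether $w$ is adjacent in $G_1$ to all of $P$. If so, $w$ is *born*: it joins $X$ with *parents* $P$. No query is repeated.

When a node joins $X$, its $G_1$-edges to $X$ are revealed. An exploration takes a list of $k$ seeds as input, and may use randomness independent of $G_1$, including coins. For a fixed list, it has no other access to $G_1$.

An edge of $G_1[X]$ is *extra* if it does not join a node to one of its parents. The *ancestors* of $w$ are the nodes reached from $w$ in at most $\ell$ parent steps, including $w$ itself. A node becomes a *hub* once it is an ancestor of more than $a_c^{1/3}$ nodes. A node is *cyclic* if, just before its birth, two of its parents had a common ancestor that was not a hub. Hubs and cyclic nodes are *flagged*, and they remain so.

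**LEMMA 3.** *Let $k$ and $T$ both be $a_cn^{o(1)}$, with $k\log n\le T$, and let $\theta=\theta(n)>0$. With probability $1-n^{-\omega(1)}$, the following hold at all times and for all seed lists.*

*(i) If $Q$ queries have produced $\beta$ births, then $\theta\beta\le(e^\theta-1)p_1^rQ+2k\log n$.*

*(ii) There are $O(k)$ extra edges and $O(k)$ flagged nodes.*

*(iii) Let $0\le m\le\ell$, and let $Y,Z\subset X$ satisfy*
$$|Z|\le10T/\tau_{m+1},\qquad np_1^r|Y|^{r-1}\le\sqrt{\tau_{m+1}}/10 .$$
*Then at most $8T/\tau_m$ nodes have one parent in $Z$ and all their other parents in $Y$.*

This proof is also in the appendix. Since the lemma covers all lists, it covers the list produced by any rule. Its exceptional event contributes $o(1)$ to the expectations below.

We run the propagation inside an exploration. A *run* keeps a set $W\subset X$ of active nodes, initially empty, and halts if $|W|$ reaches a cap $t$. To *activate* $u$, we put it in $W$, adding it to $X$ if it is an undiscovered seed. We then make all new queries $(P,w)$ with $u\in P\subset W$. This takes at most $nt^{r-1}$ queries. It ensures that every node with $r$ $G_1$-neighbors in $W$ is discovered.

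A node of $X\setminus W$ is *regular* if it has parents, is not flagged, and has no $G_1$-neighbor in $W$ other than its parents. The other nodes of $X\setminus W$ are *irregular*. As $X$ and $W$ grow, an irregular node never becomes regular.

Starting from the first seed, the run alternates two steps.

- **Wave.** Activate a given node, the *source*. While some untested regular node has all its parents in $W$, *test* it: read the coins of its parent edges, and activate it if all are open.
- **Inspection.** Read the coins of all edges inside $W$ and from $W$ to irregular nodes. Under boundary feedback, read the coins of all pairs meeting $W$. If an irregular node has $r$ open edges into $W$, make it the next source. Otherwise, request seeds until one lies outside $W$, and make it the next source. Finish if none remains.

A coin is read only when one end of its pair is in $W$. Before any wave, we allow the exploration to do other work that enlarges $X$, provided it reads no new coins of this run.

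**LEMMA 4.** *Fix $s<1$, and let $k,T$ be as in Lemma 3.*

*(a) Between waves, no untested regular node has all its parents in $W$.*

*(b) Whenever a seed is requested, $W$ is the closure of the earlier seeds, and the coins needed for the feedback have been read. If no cap is reached, the run ends with $W=\langle S\rangle$.*

*(c) The expected number of sources is $O(k)$.*

PROOF. (a) Such a node was born no later than the activation of its last parent. It was regular throughout the rest of that wave, so it was tested.

(b) Every active node is a seed or had $r$ open edges into $W$, so $W$ lies in the closure. Suppose $w\notin W$ has $r$ open edges into $W$. Then $w\in X$. If $w$ were regular, these would be its parent edges, and by (a) it would have been activated. So $w$ is irregular, and no seed is requested. The inspection reads all coins needed for the feedback.

(c) Call an edge *backward* if it joins a source $u$ to a parent of $u$ that is outside $W$ when the wave of $u$ is completed. Its coin is unread at that moment. So if there are $F$ backward edges, of which $F_o$ are open, then $\mathbb EF_o=s\,\mathbb EF$.

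Only a source can be activated before its parents. Hence, at an inspection, every edge from $W$ to a node $w\in X\setminus W$ is a parent edge of $w$, an extra edge, or a backward edge.

A source $u\notin S$ had $r$ open edges into $W$ when it was selected. The number of its parents outside $W$ was therefore at most the number of open extra or backward edges from $W$ to $u$. Each edge is counted in this way for at most one $u$. Sources in $S$ have at most $r$ parents each. Writing $E$ for the number of extra edges, we obtain

$$F\le rk+E+F_o .$$

By Lemma 3(ii), $(1-s)\mathbb EF=O(k)$. Finally, every source is a seed, a flagged node, or an end of an extra or backward edge. ∎

## 5. PERFORMANCE OF SEED SELECTION

### 5.1 Main Theorems

We keep the assumptions of Section 4.

**THEOREM 2 (SEQUENTIAL SELECTION).** *Fix $s\in(0,1)$. Let $\sigma=s^r$ under inner feedback and $\sigma=s$ under boundary feedback.*

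*(a) A polynomial-time sequential rule with $O(a_c\sigma^{-\log^*n}/\log n)$ seeds has $|\langle S\rangle|=n-o(n)$ w.h.p.*

*(b) Every sequential rule with $o(a_c\sigma^{-\log^*n}/\log n)$ seeds has $|\langle S\rangle|=o(a_c)$ w.h.p.*

**THEOREM 3 (BATCH SELECTION).** *Fix $s\in(0,1)$, and let $h=\log^*n-\log^*\log^*n$. There are constants $c,C>0$ such that:*

*(a) A polynomial-time batch rule with at most $a_c\exp(Cr^h)/\log n$ seeds has $|\langle S\rangle|=n-o(n)$ w.h.p.*

*(b) Every batch rule with at most $a_c\exp(cr^h)/\log n$ seeds has $|\langle S\rangle|=o(a_c)$ w.h.p.*

**THEOREM 4 (WEAK SIMILARITY).** *Let $s=n^{-o(1)}$, and fix $\varepsilon\in(0,1)$.*

*(a) If $s^r\log n\to\infty$, a polynomial-time batch rule with at most $\varepsilon a_c$ seeds has $|\langle S\rangle|=n-o(n)$ w.h.p.*

*(b) If $s^r\log n\to0$, every batch rule or sequential rule with inner feedback that uses at most $(1-\varepsilon)a_c$ seeds has $|\langle S\rangle|\le2a_c$ w.h.p.*

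By Lemma 1, the lower bounds apply to error-free runs of PGM for all $\alpha\in(1/r,1)$. For $\alpha>1/2+1/r$, all three theorems describe the map that PGM outputs, and this map has no errors w.h.p. For $r=4$ this is the range $\alpha>3/4$ of [17]. For larger $r$ it is narrower than the range of [17].

### 5.2 Proof Sketch

This subsection is informal. Choosing one of $n$ nodes allows a rule to select a local structure of probability $n^{-O(1)}$. A tree with $m$ leaves and height $j$ occurs with probability about $\exp(-m\log^{(j)}m)$, where $\log^{(j)}$ is the $j$-fold logarithm. Taller trees can therefore be larger, until $j$ reaches about $\log^*n$.

With feedback, a leaf is reached with probability $\sigma^j$, and the best height is $\log^*n-O(1)$. Without feedback, a leaf depends on about $r^j$ edges, and the best height is $h-O(1)$.

For the lower bounds, we let the rule's choices also drive many runs or waves with independent coins. The rule cannot favor the true coins over these copies. The gain $2k\log n$ in Lemma 3(i) is therefore shared among all copies, and the true run discovers few nodes itself.

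A node that was discovered earlier has its parents fixed before the relevant coins are read. Either it is close to a source, or it needs many specified coins to be open. Lemma 3(iii) limits the number of nodes close to sources, losing one logarithm per step.

### 5.3 Proofs of the Upper Bounds

It suffices to produce a set $A\subset\langle S\rangle\setminus V_0$ of size $\lceil3a_c\rceil$ without using any pair that meets $V_0$. Indeed, edges inside $A$ do not affect propagation from $A$. So Theorem 1 applies on $A\cup V_0$, where the critical size is at most $(2+o(1))a_c$. It activates all but $o(n)$ nodes of $V_0$ w.h.p. Each node outside $A\cup V_0$ then has $r$ open edges to these nodes with probability $1-o(1)$.

PROOF OF THEOREM 2(a). We have $\sqrt{u_3}=256\ge6\tau_2$. For $x\ge3$, the inequality $\sqrt{u_x}\ge6\tau_{x-1}$ implies
$$\sqrt{u_{x+1}}\ge2^{3\tau_{x-1}}\ge\tau_x^2\ge6\tau_x .$$
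Hence $u_\ell\ge\tau_{\ell-1}\ge\log n$, and $j\le\ell$ in every phase.

In phase $i$, write $x=j-d$. Then $b_d\le u_{x+1}$, and (2) gives $\log^+(1/\mu_d)=O(i+x)$. The cost is at most

$$\sum_{x\ge0}\frac m{u_x}\,O(i+x+\log u_{x+1})=O(im).$$

For small $c_1$, Lemma 2 therefore supplies the trees.

The numbers of reached leaves in different trees are independent, lie in $[0,m]$, and have mean $\sigma^jm\ge\sigma^\ell m$. By the Chernoff bound, their sum is at least $|A_{i-1}|$ with probability $1-n^{-\omega(1)}$. So all phases succeed w.h.p., and we take $A=A_0$. The number of seeds is

$$|A_I|+\sum_iK_i=O\Big(\frac{a_c\sigma^{-\ell}}{\log n}\sum_{i\ge1}i2^{-i}\Big).\qquad∎$$

PROOF OF THEOREM 3(a). By (1), $m_0=1$ and $m_j\ge(\log n)/(4\ell^2e^\ell)$. The number of seeds is thus $(j+1)K\le a_c\exp(O(r^h))/\log n$.

Since $|L_{d-1}|=Km_{d-1}\ge a_cm_{d-1}/m$, level $d$ contributes $O(m_d\log(\ell m/m_{d-1}))$ to the cost. If $m_d=1$, this is $O(\log\log n)$. Otherwise $m_d=m/y_d$ and $m/m_{d-1}\le y_{d-1}$. As $\tau_{\ell-1-d}\ge\ell$, we have $\log(\ell y_{d-1})=O(\tau_{\ell-1-d})$, so the contribution is $O(m/\ell^2)$. Every shape therefore has cost $o(\log n)$, and Lemma 2 applies.

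All supports of a node at level $d$ are at level $d-1$, and all nodes at level 0 are seeds. For $w\in L_j$, let $D(w)$ be the set of planned edges met by repeatedly following supports from $w$. Then $|D(w)|\le r+\dots+r^j\le r^h$, and $w\in\langle S\rangle$ if all of $D(w)$ is open. The number $R$ of such $w$ has mean at least $Km_js^{r^h}\ge6a_c$.

In each phase, the number of times a given node is a helper is binomial with mean at most $r\log n$. So w.h.p. no node supports more than $\log^3n$ nodes. Each edge then lies in at most $(\log n)^{3\ell}=n^{o(1)}$ of the sets $D(w)$. Disjoint sets $D(w)$ give independent events, so $\operatorname{Var}R\le a_cn^{o(1)}$. Chebyshev's inequality gives $R\ge3a_c$ w.h.p. ∎

PROOF OF THEOREM 4(a). Let $K=\lfloor\varepsilon a_c/2\rfloor$, and seed a fixed set $Y_1$ of $K$ nodes. Take $j=1$, $m_1=\lceil16/(\varepsilon s^r)\rceil$, and blocks of size $\lfloor n/10\rfloor$. By (2), $\mu_1=\Theta(s^{-r})$, so the cost is $O(s^{-r})=o(\log n)$.

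Seed the roots of $K$ such trees. Their leaves are reached independently with probability $s^r$, and the mean number reached is at least $7a_c$. The Chernoff bound completes the proof. ∎

### 5.4 Proofs of the Lower Bounds

Additional seeds only enlarge the closure, so we may pad a rule to any larger budget $k$.

For Theorems 2 and 3, let $t=\lfloor c_2a_c\rfloor$, where the constant $c_2>0$ is small enough that

$$np_1^rt^{r-1}\le2^{-r-1}. \tag{3}$$

If the exploration performs $N$ activations in total, Lemma 3(i) with $\theta=1$ gives

$$\beta\le N/4+2k\log n. \tag{4}$$

Let $Z_0$ be the set of sources of a run. By Lemma 4(c), Markov's inequality and (1),

$$\mathbb P\big(|Z_0|>T/\tau_{\ell-3}\big)=O(\log\log n/\log n). \tag{5}$$

Call the run *typical* if $|Z_0|\le T/\tau_{\ell-3}$ and the conclusions of Lemma 3 hold. We begin with the simpler case of batch rules.

PROOF OF THEOREM 3(b). Put $j=h-6$ and $\Phi=s^{-r^j/2}$, and let

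$$k=\lfloor\Phi^{1/4}t/\log n\rfloor,\qquad M=\lfloor\Phi^{1/2}\rfloor,\qquad T=\lfloor\Phi t\rfloor .$$

For a small constant $c$ and large $n$, we have $k\ge a_c\exp(cr^h)/\log n$.

Perform $M$ runs from the same seeds, each with its own independent coins. Each starts with $W$ empty and no node tested, while $X$ is carried over. By (4), $|X|=O(\Phi^{1/2}t)<T$ outside the exceptional event of Lemma 3. Since $S$ does not depend on the coins,

$$\mathbb EN=M\,\mathbb E\min(t,|\langle S\rangle|)+o(1).$$

Fix one run. Let $Z_i$ be the set of nodes from which one of its sources can be reached in at most $i$ parent steps. We divide its active nodes into three classes.

*Nodes in $Z_j$.* In a typical run, we claim that

$$|Z_i|\le10T/\tau_{\ell-3-i} \tag{6}$$

for $0\le i\le j$. This holds for $i=0$. Every node of $Z_i\setminus Z_0$ has a parent in $Z_{i-1}$. Put $m=\ell-3-i$, so that $m\ge\ell-h+3$. By (1), $\tau_m\ge\exp\exp\exp\ell$, which exceeds every fixed power of $\Phi$. Also $np_1^r|X|^{r-1}\le\Phi^{r-1}$. So Lemma 3(iii) applies with $Z=Z_{i-1}$ and $Y=X$. It gives $|Z_i|\le|Z_0|+8T/\tau_m$, which proves (6).

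In particular $|Z_j|=o(t)$. A run activates at most $t$ nodes, so by (5) this class has expected size $o(t)$.

*Nodes outside $Z_j$ that were discovered before the run.* Let $w$ be such a node. By induction along parent steps, every node within $j$ steps of $w$ was activated by a test. Each of them was therefore unflagged when the run began, and has open parent edges.

The $r^j$ parent paths of length $j$ from $w$ have distinct ends. Otherwise two paths with a common end would separate at some node $v$. Two parents of $v$ would then have a common ancestor that was not a hub at the birth of $v$, making $v$ cyclic.

So at least $r^j$ edges, all determined before the run, are open. The expected size of this class is at most $Ts^{r^j}\le t/\Phi=o(t)$.

*The remaining nodes.* These were born during the run. Over all runs, there are at most $\beta$ of them.

Summing over the runs and using (4), we get $\mathbb EN\le\mathbb EN/4+2k\log n+o(Mt)$. Since $k\log n=o(Mt)$, it follows that $\mathbb E\min(t,|\langle S\rangle|)=o(t)$. ∎

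PROOF OF THEOREM 2(b). Choose $\eta\to0$ with $\eta\ge1/\ell$, slowly enough that the rule uses at most $k$ seeds, where

$$k=\lfloor\eta^3\sigma^{-\ell}t/\log n\rfloor,\qquad T=\lfloor\eta\sigma^{-\ell}t\rfloor,\qquad\rho=\sigma^\ell/\eta^2 .$$

Note that $\rho\to0$, $k=o(t)$ and $T=t(\log n)^{o(1)}$.

*Step 1: rehearsals.* Once a source has been selected, we make an independent random decision. With probability $\rho$ we perform the *real* wave, followed by its inspection. Otherwise we perform a *rehearsal*: the same wave, with fresh independent copies of all unread coins.

When a rehearsal ends, or reaches $|W|=t$, we restore $W$ and the records of tests and read coins. We keep the enlarged $X$, and decide again for the same source. The real waves form a run to which Lemma 4 applies. Let $W^*$ be its final active set.

Given $G_1$ and the past, the unread true coins have the same law as their copies. The course of a wave is thus conditionally independent of whether it is real. Hence, for any nonnegative quantity determined by the course of a wave, the expected sum over real waves is $\rho$ times the expected sum over all waves.

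In particular, $\mathbb EN=\mathbb E|W^*|/\rho\le t/\rho$. By (4),
$$\mathbb E|X|\le k+\mathbb E\beta=O(\eta T),$$
so w.h.p. the cap $T$ is not reached. Also by (4),

$$\mathbb E[\text{births in real waves}]=\rho\,\mathbb E\beta\le\mathbb E|W^*|/4+3\eta t. \tag{7}$$

*Step 2: nodes discovered earlier.* Consider the start of a real wave with source $z$, and put $W^+=W\cup\{z\}$. The *cone* of $w\in X\setminus W^+$ consists of $w$ and all nodes reached from it by parent steps that avoid $W^+$. We say that $w$ is *exposed with rank $i$* if its cone has $i$ nodes, all regular and untested.

If $w$ is activated in this wave, every node of its cone passes a test in this wave. So $w$ is exposed, and all parent edges of its cone are open.

Under inner feedback, all $r$ parent coins of a regular untested node are unread. Under boundary feedback at least one is unread, because by Lemma 4(a) the node has a parent outside $W$. In both cases, a node exposed with rank $i$ is activated with conditional probability at most $\sigma^i$.

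A node is exposed with a given rank in at most one real wave. To see this, note that cones only shrink as the run proceeds. The earliest discovered node $v$ of an exposed cone has all its parents in $W^+$. After the wave, $v$ is active, tested or irregular, so it cannot belong to a later exposed cone.

Let $X_i$ be the set of nodes exposed with rank $i$ in some real wave. Every active node is a source, or was born in the wave that activated it, or was exposed in that wave. By Lemma 4(c) and (7),

$$\tfrac34\,\mathbb E|W^*|\le O(k)+3\eta t+\mathbb E\sum_{i\ge1}\sigma^i|X_i|. \tag{8}$$

*Step 3: few nodes have small rank.* Now let $Z_i=Z_0\cup X_1\cup\dots\cup X_i$. We claim that, for $1\le i\le\ell$, every node of $X_1\cup\dots\cup X_i$ has one parent in $Z_{i-1}$ and all its other parents in

$$U_i=W^*\cup Z_{\lfloor(i-1)/2\rfloor}.$$

These sets increase with $i$, so it suffices to consider $w\in X_i$. If all parents of $w$ lie in $W^+$, then one of them is the source $z$, by Lemma 4(a).

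Otherwise, the parents outside $W^+$ are themselves exposed. Their cones are disjoint, since a common node would be a common ancestor that is not a hub, making $w$ cyclic. Their ranks therefore sum to $i-1$, and all but a largest one are at most $(i-1)/2$. This proves the claim.

In a typical run, (6) now holds for these sets and all $0\le i\le\ell-4$, by induction. Indeed, the induction hypothesis gives
$$|Z_{\lfloor(i-1)/2\rfloor}|\le10\sigma^{-\ell}t/\tau_{\lfloor\ell/3\rfloor}\le t .$$
So $|U_i|\le2t$, and (3) gives $np_1^r|U_i|^{r-1}\le1/4\le\sqrt{\tau_2}/10$. Lemma 3(iii) with $m=\ell-3-i\ge1$ yields $|Z_i|\le|Z_0|+8T/\tau_m$, as required.

The series $\sum_m\sigma^{-m}/\tau_m$ converges. So in a typical run,

$$\sum_{i\ge1}\sigma^i|X_i|\le10T\sum_{i=1}^{\ell-4}\frac{\sigma^i}{\tau_{\ell-3-i}}+T\sum_{i>\ell-4}\sigma^i=O(\sigma^\ell T)=O(\eta t).$$

The left side never exceeds $T/(1-\sigma)$, so by (5) atypical runs contribute $o(t)$ to its expectation. Now (8) gives $\mathbb E|W^*|=o(t)$. Thus w.h.p. neither cap stops the run, and $\langle S\rangle=W^*$ has $o(a_c)$ nodes. ∎

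PROOF OF THEOREM 4(b). Put $k=\lfloor(1-\varepsilon)a_c\rfloor$, $t=\lfloor t_c\rfloor$ and $T=\lceil2t_c/s^r\rceil$. We use a simpler run, without waves. Read the coin of each edge of $G_1[X]$ as soon as that edge is revealed. Activate nodes with $r$ open edges into $W$ one at a time, and request a seed only when there is no such node. Each edge is classified as a parent edge or an extra edge before its coin is read.

There are at most $nt^r/r!$ queries, and $nt_c^rq^r/r!=t_c/r$. Lemma 3(i) with $\theta=\sqrt{s^r\log n}\to0$ gives

$$s^r\beta\le(1+o(1))\,t_c/r .$$

In particular, w.h.p. the cap $T$ is not reached.

In this run, a node becomes a parent only after it is activated. So an active node that is not a seed either has all its parent edges open, or meets an open extra edge.

Successive births have the first property independently with probability $s^r$. Hence w.h.p. at most $(1+o(1))t_c/r$ nodes have it. By Lemma 3(ii), the expected number with the second property is $O(sk)=o(t_c)$. Since $a_c+t_c/r=t_c$, w.h.p.

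$$|W|\le(1-\varepsilon)a_c+t_c/r+o(t_c)<t .$$

The run therefore ends with $W=\langle S\rangle$, and $t\le2a_c$. ∎

### 5.5 Interpretation of Results

For fixed $s$, a rule that sees only $G_1$ reduces the seed count by a factor $(\log n)^{1-o(1)}$. Yet it cannot come within a constant factor of the smallest percolating set, even with boundary feedback and unlimited computation. The structures that give the most nodes per seed are deep, and deep structures rarely survive edge sampling.

The separations are asymptotic. Since $\log^*n\le4$ for any real network, we do not attempt to exhibit them by simulation. Theorem 4 identifies a quantity that varies on a practical scale, namely $s^r\log n$. It suggests that raising $r$ to prevent errors also quickly removes the benefit of choosing seeds.

## 6. CONCLUSION

We have determined how far seed selection can lower the threshold of [17] for the propagation of correct pairs at polynomial degrees. For fixed $s<1$, our bounds match up to a constant factor for sequential rules, and up to a constant in the exponent of $\exp(\Theta(r^h))$ for batch rules. For $s=n^{-o(1)}$ with $s^r\log n\to0$, the value $a_c$ is already optimal among batch rules and rules with inner feedback.

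Two questions remain. Our union bound charges $\log n$ per seed, which is too much when the degree is $n^{o(1)}$. Also, for $\alpha\le1/2+1/r$, we have not bounded the errors that PGM makes from our chosen seeds.

## APPENDIX

### Proof of Lemma 2

Let the *pool* $P_d$ consist of the nodes of $B_d$ with exactly $r-1$ neighbors in $Y_d$. By (2), $|Y_d|p_1\to0$ and $\mu_d=n^{o(1)}$. So $|P_d|$ is binomial with mean
$$(1+o(1))\frac{\mu_d}{(r-1)!\,p_1}=n^{\alpha+o(1)}.$$
With probability $1-n^{-\omega(1)}$, each $P_d$ has at least $2N_d$ nodes, where

$$N_d=\Big\lfloor\frac{\min(b_d,\mu_d)}{4(r-1)!\,p_1}\Big\rfloor=n^{\alpha+o(1)}.$$

Make $\lceil a_cn^{\delta/2}\rceil$ attempts, each starting at an unused root in $B_0$. To expand a node at level $d-1$, examine its pairs with $N_d$ unused nodes of $P_d$. If at least $b_d$ are edges, adopt $b_d$ of these neighbors as children and declare them used. Otherwise abandon the attempt.

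At most $a_cn^{\delta/2+o(1)}=n^{\alpha-\delta/2+o(1)}$ nodes are ever used, so enough unused nodes always remain. No pair is examined twice. The attempts therefore succeed independently, with a common probability.

Put $x_d=N_dp_1\le b_d$. An expansion succeeds with probability at least

$$\binom{N_d}{b_d}p_1^{b_d}(1-p_1)^{N_d}\ge\Big(\frac{x_d}{e^2b_d}\Big)^{b_d}.$$

An attempt needs $m_{d-1}$ such expansions for each $d$. It succeeds with probability at least

$$\prod_d\Big(\frac{x_d}{e^2b_d}\Big)^{m_d}\ge\exp(-C_r\cdot\text{cost})\ge n^{-\delta/4},$$

where $C_r$ depends only on $r$ and we set $c_0=\delta/(4C_r)$. The expected number of successes is at least $a_cn^{\delta/4}$, and the Chernoff bound gives $K$ trees.

The search depends on the edges between $B_d$ and $Y_d$ only through the pools. This proves the statement about helper sets. Defining helpers by open edges only multiplies the mean pool size by $(1+o(1))s^{r-1}$. ∎

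### Proof of Lemma 3

Fix the seed list and all auxiliary randomness. Given the history, the revealed pairs are fixed. The other pairs are independent Bernoulli($p_1$) variables conditioned on the failed queries, which form a decreasing event.

Harris's inequality [8] states that, under a product measure, conditioning on a decreasing event cannot increase the probability of an increasing event. Hence each query succeeds with conditional probability at most $p_1^r$. Likewise, when the remaining pairs at a newly discovered node are revealed one by one, each is an edge with conditional probability at most $p_1$.

Consider any class of queries whose membership is decided before the answer. Suppose it has so far had $Q'$ queries and $\beta'$ successes. For $\theta>0$, the quantity $\exp(\theta\beta'-(e^\theta-1)p_1^rQ')$ is a supermartingale. So, except with probability $e^{-x}$, at all times

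$$\theta\beta'\le(e^\theta-1)p_1^rQ'+x. \tag{9}$$

The same holds for revealed pairs, with $p_1$ in place of $p_1^r$. For (i) and (ii) we take $x=2k\log n$, which allows a union bound over the $n^k$ lists.

(i) Apply (9) to all queries.

(ii) At most $T^2$ pairs are revealed. With $\theta=(\delta/2)\log n$, (2) gives $e^\theta p_1T^2=o(k)$. So there are $O(k)$ extra edges.

Each node has at most $r^{\ell+1}$ ancestors, so there are at most $Tr^{\ell+1}a_c^{-1/3}=o(k)$ hubs.

Until a node becomes a hub, it is an ancestor of at most $a_c^{1/3}$ nodes. Hence at most $Ta_c^{2/3}$ pairs ever have a common ancestor that is not a hub. At most $nT^{r-1}a_c^{2/3}$ queries can therefore produce a cyclic node. For this class, take $\theta=\frac14\log a_c$. Then $e^\theta p_1^rQ'\le a_c^{11/12}n^{o(1)}=o(k)$, and (9) gives $O(k)$ cyclic nodes.

(iii) Number the nodes of $X$ in order of discovery. The sets $Y$ and $Z$ are then specified by two subsets of $\{1,\dots,T\}$. Fix these subsets and $m$, and consider the queries in which one member of $P$ lies in $Z$ and the others lie in $Y$. The hypotheses give

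$$p_1^rQ'\le np_1^r|Z||Y|^{r-1}\le T/\sqrt{\tau_{m+1}} .$$

With $\theta=\tau_m/2$ and $x=3T$, inequality (9) yields $\beta'\le8T/\tau_m$. Since $k\log n\le T$, the total failure probability is at most $(\ell+1)4^Tn^ke^{-3T}=n^{-\omega(1)}$. ∎
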